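# Distribution-Free Functional Estimation: Characterization and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model for a conditional distribution is often fitted in order to report a single number, such as the value of a treatment regime, the Bayes error, or the rate of label noise. That number may be estimable when the model cannot be learned, and it may fail to be estimable even though it is identified. We determine when uniformly consistent estimation is possible, for every model class with finitely many outcomes and every bounded target that is an average over an arbitrary, unknown covariate distribution. The answer is a scale-sensitive combinatorial parameter, the twin dimension. It gives the exact limit of the minimax risk and determines the sample complexity up to a polynomial. We then draw two consequences. In sequential models with separately specified nuisance functions, a local form of multiple robustness is both necessary and sufficient for estimation. In every convex model, estimating the optimal value takes as many samples as learning a near-optimal policy, up to logarithmic factors at fixed accuracy.

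## 1 Introduction

In many uses of machine learning, the fitted predictor is an intermediate object and the quantity of interest is a population average computed from it. Three cases are typical.

• *Treatment regimes.* The mean outcome under a multi-stage treatment plan is computed from models for treatment decisions, intermediate responses and final outcomes.

• *Optimal values.* Before building a classifier or a personalized policy, one would like to know how well the best possible rule performs.

• *Noise and information.* Label noise rates, unexplained variance and conditional entropy measure how much of an outcome the covariates fail to determine.

These problems share one form. We observe independent pairs $(X_t,O_t)$, with $X_t\sim P$ and $O_t$ drawn from a conditional law $q(X_t)$. A model class $\mathcal H$ lists the possible pairs $h=(q,f)$, where $f(x)$ is the quantity of interest at $x$. The target is
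$$\psi(P,h)=\mathbb E_P[f(X)].$$
As in PAC learning, nothing is assumed about $P$.

For the task of learning $q$, the fat-shattering dimension separates the feasible classes from the infeasible ones (Kearns and Schapire 1994, Alon et al. 1997). Three difficulties stand in the way of a similar answer for $\psi$. First, learning is not necessary: a doubly robust estimator of a treatment effect tolerates an unlearnable outcome model when the propensity score can be learned. Second, identification is not sufficient: if both models are unrestricted, the same effect is identified and has no uniformly consistent estimator (Robins and Ritov 1997). Third, a model may couple its components, or their values at different covariates, so that the answer cannot be read off one component at a time.

We therefore ask: for which model classes and targets does a uniformly consistent estimator exist, how many samples does it need, and how large is the unavoidable error when there is none?

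### 1.1 Our Contributions

We answer these questions for outcomes with finitely many values. The obstruction is as follows. Suppose that $\mathcal H$ shatters the same points in two ways, each using its own set of values of $h$. Suppose also that a mixture over the first set and a mixture over the second give the same outcome law, but values of $f$ that differ by $\gamma$. The two possibilities then look alike until a covariate repeats. The twin dimension counts the points on which this can happen.

Our main result, Theorem 3, shows that there is no other obstruction. If $\gamma^*$ is the supremum of the gaps that occur on arbitrarily many points, then the minimax absolute error converges to exactly $\gamma^*/2$. We assume no smoothness, convexity, identifiability or product structure. Theorems 1 and 2 give finite-sample bounds that agree up to a polynomial, and each bound is attained by some class, up to logarithms.

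We give two applications. For sequential models with a separate class for each nuisance function, Theorem 4 shows that a multi-affine target is estimable exactly when it has an unbiased score on every box of nuisance values that the classes shatter together. For the value of a treatment regime, this becomes a local form of sequential double robustness. For convex models, Theorem 5 shows that an estimator of the optimal value with $n$ samples and risk $\epsilon$ implies a learner with regret $2\epsilon+O(\tau+n^{-1/2})$ from $\tilde O(n/\tau^3)$ samples, for a fixed number of outcomes.

### 1.2 Related Work

Positive results have developed from augmented inverse propensity weighting (Robins et al. 1994) to debiased machine learning (Chernozhukov et al. 2018), multiply robust estimation (Molina et al. 2017, Luedtke et al. 2017), and sharper rates when only one nuisance function is learnable (Gu et al. 2026). These results assume that designated parts of the model can be estimated. Negative results concern particular models, such as unrestricted ones (Robins and Ritov 1997, Antos et al. 1999) or those with discrete covariates (Zeng et al. 2024).

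Three lines of work are closest to our question. Le Cam and Schwartz (1960) characterize the existence of consistent estimators through all finite-sample laws of a model. Their criterion is general, but it is not a combinatorial condition on a function class. Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) express minimax risks through moduli of continuity, under convexity or product structure. Cai et al. (2025) characterize the *identification* of treatment effects in terms of concept classes, and give sufficient conditions for estimation. Their framework allows continuous outcomes and restrictions on the covariate law, which ours does not. To our knowledge, no combinatorial characterization of estimability for general models and targets was known.

Our proofs use several earlier ideas. Requiring two families to shatter the same points is the idea behind the mutual dimensions of Hu and Peale (2023). Counting shattered sets as a potential function comes from Alon et al. (1997) and Alon et al. (2021); see Aiyer et al. (2026) for sharp scales in the learning problem. Our scores are instances of the convex tests of Juditsky and Nemirovski (2009), combined in the manner of Yatracos (1985). The lower bounds adapt the random constructions of Robins and Ritov (1997) and the moment matching of Wu and Yang (2016).

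## 2 Problem Setup

Let $K\ge2$, let $\Delta_K$ be the probability simplex on $[K]=\{1,\dots,K\}$, and let $\mathcal Z=\Delta_K\times[0,1]$. We write a point of $\mathcal Z$ as $z=(p,s)$ and call $p$ its *law* and $s$ its *value*. A *model* is a nonempty class $\mathcal H$ of maps $h=(q,f):\mathcal X\to\mathcal Z$. Under $(P,h)$, the pairs $(X_t,O_t)$ are iid with $X_t\sim P$ and $O_t\mid X_t\sim q(X_t)$.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $\operatorname{Hel}^2(p,p')=\sum_k(\sqrt{p_k}-\sqrt{p'_k})^2$, and $C$ is a universal constant whose value may change.

**Definition 1.** The minimax risk is
$$R_n=\inf_{\hat\psi}\ \sup_{P,\ h\in\mathcal H}\ \mathbb E\,|\hat\psi-\psi(P,h)|,$$
where $\hat\psi$ uses $n$ observations and $P$ ranges over all distributions on $\mathcal X$. The target is *estimable* if $R_n\to0$.

**Remark 1.** Often $f=\phi\circ q$ for a known function $\phi$, such as the entropy. We do not require this, so models with hidden confounding are included.

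Our only assumption concerns measurability.

**Assumption 1.** Singletons in $\mathcal X$ and all $h\in\mathcal H$ are measurable. For all closed boxes $c_1,\dots,c_n\subset\mathbb R^{K+1}$, the set of $(x_1,\dots,x_n)$ at which some $h\in\mathcal H$ satisfies $h(x_t)\in c_t$ for all $t$ is measurable.

The second condition follows from the first when $\mathcal X$ or $\mathcal H$ is countable. We next define the complexity measure.

**Definition 2.** Let $\gamma>0$ and $\delta\in(0,1]$.

1. A *palette* is a nonempty finite subset of $\mathcal Z$. The model *$\delta$-shatters* $x_1,\dots,x_d$ with palettes $B_1,\dots,B_d$ if for every $z\in\prod_iB_i$, some $h_z\in\mathcal H$ satisfies $\|h_z(x_i)-z_i\|\le\delta$ for all $i$. The points need not be distinct.
2. A pair $(B,B')$ of subsets of $\mathcal Z$ is *$(\gamma,\delta)$-confusable* if there are $(p,s)\in\operatorname{conv}B$ and $(p',s')\in\operatorname{conv}B'$ with $s'-s\ge\gamma$ and $\operatorname{Hel}^2(p,p')\le\delta$.
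3. The *twin dimension* $d(\gamma,\delta)$ is the supremum of all $d\ge0$ for which there are points $x_1,\dots,x_d$ and $(\gamma,\delta)$-confusable pairs of palettes $(B_i,B'_i)$ such that $\mathcal H$ $\delta$-shatters these points with $(B_i)_i$ and also with $(B_i')_i$.

**Definition 3.** A pair of palettes $(B,B')$ is *free* if for every $d$ and $\delta$, some $d$ points are $\delta$-shattered both with $(B,\dots,B)$ and with $(B',\dots,B')$. The *gap* of the model is
$$\gamma^*=\sup\{s'-s:\ (B,B')\text{ is free},\ (p,s)\in\operatorname{conv}B,\ (p,s')\in\operatorname{conv}B'\}.$$

**Remark 2.** Since points may repeat, $(\{h(x)\},\{h'(x)\})$ is always free. Thus $\gamma^*\ge0$, and a failure of identification at a single covariate already gives a positive gap.

Two palettes are needed in general. Let labels come from a binary concept class of infinite VC dimension, flipped at an unknown constant rate $\rho\in[\rho_-,\rho_+]\subset[0,1/2]$, and let $f\equiv\rho$. The palettes $B_\rho=\{(\mathrm{Ber}(\rho),\rho),(\mathrm{Ber}(1-\rho),\rho)\}$ at $\rho_-$ and $\rho_+$ form a free pair, and their midpoints have the same law. Hence $\gamma^*=\rho_+-\rho_-$. A single palette would not detect this, because each $f$ is constant and so the value is constant on each palette of a free pair.

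## 3 Algorithm: Certified Score Estimation

Our estimator, Certified Score Estimation (CSE), takes parameters $\gamma$ and $\delta$. It has three components: a discretization of the model on the observed covariates, a small family of certificates, and a score for each certificate.

For the discretization, cut $[0,1]^{K+1}$ into closed cubes of side $1/\lambda$, where $\lambda=\lceil n(K+1)/\delta\rceil$. The nonempty intersections of these cubes with $\mathcal Z$ are the *cells*, and $\mathcal C$ denotes the set of cells. Each cell has the form $c=c^\circ\times[s_c,s_c+1/\lambda]$ with $c^\circ\subset\Delta_K$, and has diameter at most $\delta$. The set of *patterns* is
$$F=\{w\in\mathcal C^n:\ \text{some }h\in\mathcal H\text{ has }h(X_t)\in w_t\text{ for all }t\}.$$
The value of a pattern is $\bar s(w)=\frac1n\sum_ts_{w_t}$.

There may be exponentially many patterns, so we cannot afford a union bound over them. We group pairs of patterns instead. A *certificate* consists of an exceptional set $E\subset[n]$ and, for each $t\notin E$, two nonempty sets of cells $V_t,V'_t$ whose unions are not $(\gamma,\delta)$-confusable. It *matches* $(w,w')$ if $w_t\in V_t$ and $w'_t\in V'_t$ for all $t\notin E$. Lemma 1 will supply a small family $\mathcal J$ of certificates that matches every pair in $F\times F$.

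Finally, for $g\in\mathbb R^K$ put $\Lambda_c(g)=\max_{p\in c^\circ}\log\sum_kp_ke^{g(k)}$. For a certificate and $t\notin E$, Lemma 2 will supply a *score* $g_t\in\mathbb R^K$ such that
$$\Lambda_c(g_t)+\Lambda_{c'}(-g_t)\le-\delta\,(s_{c'}-s_c-\gamma)\qquad\text{for all }c\in V_t,\ c'\in V'_t.\tag{1}$$
For $t\in E$ we set $g_t=0$.

**Algorithm 1: Certified Score Estimation (CSE)**

1. **Input:** data $\{(X_t,O_t)\}_{t=1}^n$ and parameters $\gamma,\delta$.
2. Form $F$. From $F$ alone, form the certificates $j\in\mathcal J$ and their scores $g_{jt}$. Set $\beta=\log(2n|\mathcal J|)$.
3. Call $w\in F$ *plausible* if, for every $j\in\mathcal J$ and $\sigma\in\{-1,1\}$,
$$\sum_{t=1}^n\big[\sigma g_{jt}(O_t)-\Lambda_{w_t}(\sigma g_{jt})\big]\le\beta.\tag{2}$$
4. **Return** the midpoint of the smallest and largest values $\bar s(w)$ of plausible patterns, or $1/2$ if there are none.

The covariates enter only through the finite set $F$, so the estimator is measurable by Assumption 1.

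## 4 Risk Bound for CSE

In this section we construct the certificates and the scores, and then bound the risk of Algorithm 1.

### 4.1 Bounding the Number of Certificates

We state the covering lemma abstractly, since Section 7 uses it again. Let $\mathcal C$ be an alphabet of size $M$. Let $\mathcal W$ be a family of *forbidden* pairs $(U,U')$ of nonempty subsets of $\mathcal C$, each subset having at most $b$ elements.

**Definition 4.** A *configuration* is a set $T\subset[n]$ together with a forbidden pair $(U_t,U'_t)$ for each $t\in T$. A pair $(G,G')$ of subsets of $\mathcal C^n$ *carries* it if both are nonempty and their restrictions to $T$ contain $\prod_{t\in T}U_t$ and $\prod_{t\in T}U'_t$, respectively. A pair $(V,V')$ of subsets of $\mathcal C$ is *safe* if no forbidden pair has $U\subset V$ and $U'\subset V'$.

In the next lemma, a certificate is an exceptional set $E$ together with a safe pair of nonempty sets for each $t\notin E$.

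**Lemma 1.** *Suppose that $F\subset\mathcal C^n$ is nonempty and $(F,F)$ carries no configuration with $|T|>d$. Put $k=2bd\log(1+nM^{2b})$. There is a family of at most $(1+nM^2)^k$ certificates, each with $|E|\le k$, that matches every pair in $F\times F$.*

*Proof.* Fix $(w,w')\in F\times F$. We build its certificate in one pass over the coordinates.

*Step 1: Construction.* Start with $G_1=G_1'=F$. At time $t$, let $\Phi_t$ be the number of configurations with $T\subset\{t,\dots,n\}$ carried by $(G_t,G'_t)$. For letters $c,c'$, let $\mathcal S(c,c')$ be the set of configurations with $T\subset\{t+1,\dots,n\}$ carried by
$$\big(\{v\in G_t:v_t=c\},\ \{v\in G'_t:v_t=c'\}\big).\tag{3}$$
Call $(c,c')$ *heavy* if $|\mathcal S(c,c')|>(1-\frac1{2b})\Phi_t$. Let $V_t$ and $V'_t$ be the sets of first and second letters of heavy pairs.

If $(w_t,w'_t)$ is heavy, keep both families unchanged. Otherwise, put $t$ in $E$ and let $(G_{t+1},G'_{t+1})$ be the pair (3) with $(c,c')=(w_t,w'_t)$. By construction, $w_t\in V_t$ and $w'_t\in V'_t$ for $t\notin E$.

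*Step 2: Safety.* Suppose that a forbidden pair has $U\subset V_t$ and $U'\subset V'_t$. Choose $2b$ heavy pairs, with repetition if needed, whose first letters include $U$ and whose second letters include $U'$. Let $\mathcal S_1,\dots,\mathcal S_{2b}$ be their sets of configurations. Each lies in the set $\mathcal S$ of configurations on $\{t+1,\dots,n\}$ carried by $(G_t,G'_t)$, and $|\mathcal S|\le\Phi_t$.

A configuration in $\bigcap_j\mathcal S_j$ is still carried by $(G_t,G'_t)$ after we append $(U,U')$ at coordinate $t$. Therefore
$$\Phi_t\ \ge\ |\mathcal S|+\Big|\bigcap_j\mathcal S_j\Big|\ \ge\ \sum_j|\mathcal S_j|-(2b-2)|\mathcal S|\ >\ (2b-1)\Phi_t-(2b-2)\Phi_t=\Phi_t.$$
This contradiction shows that $(V_t,V'_t)$ is safe.

*Step 3: Counting.* There are at most $M^{2b}$ forbidden pairs, so $\Phi_1\le(1+nM^{2b})^d$. The sequence $\Phi_t$ never increases, and at each exceptional time it is multiplied by at most $1-\frac1{2b}$. It stays at least 1, because $w\in G_t$ and $w'\in G'_t$, so that the empty configuration is always carried. Hence $|E|\le2b\log\Phi_1\le k$.

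The families change only at exceptional times. The whole certificate is therefore determined by the list $(t,w_t,w'_t)_{t\in E}$, and there are at most $(1+nM^2)^k$ such lists. ∎

### 4.2 Scores and the Resulting Risk

We next show that sets which are not confusable admit a score.

**Lemma 2.** *Let $B,B'\subset\mathcal Z$ be nonempty, compact and not $(\gamma,\delta)$-confusable. There is $g\in\mathbb R^K$ such that, for all $(p,s)\in B$ and $(p',s')\in B'$,*
$$\log\sum_kp_ke^{g(k)}+\log\sum_kp'_ke^{-g(k)}+\delta(s'-s-\gamma)\le0.$$

*Proof.* Call the left side $\Psi(g;z,z')$, and let $(z,z')$ range over the compact set $\operatorname{conv}B\times\operatorname{conv}B'$. The function $\Psi$ is continuous, convex in $g$, and concave in $(z,z')$. Taking $g(k)=\frac12\log\frac{p'_k+\epsilon}{p_k+\epsilon}$ and letting $\epsilon\downarrow0$ gives
$$\inf_g\Psi\le2\log\sum_k\sqrt{p_kp'_k}+\delta(s'-s-\gamma)\le-\operatorname{Hel}^2(p,p')+\delta(s'-s-\gamma).$$
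At every $(z,z')$, either $s'-s<\gamma$ or $\operatorname{Hel}^2(p,p')>\delta$. In both cases the last expression is negative. Since $\inf_g\Psi$ is upper semicontinuous, its supremum is negative too. Sion's theorem gives $\inf_g\max_{z,z'}\Psi<0$. ∎

Each cell is a product of a set of laws and an interval of values. Applying Lemma 2 to the unions of $V_t$ and $V'_t$ therefore gives (1).

**Theorem 1.** *For every model, every $n\ge1$, $\gamma>0$ and $\delta\in(0,1]$, CSE satisfies*
$$\sup_{P,h}\mathbb E|\hat\psi-\psi|\le\frac\gamma2+\frac1{2\sqrt n}+\frac{CK^4\,(d(\gamma,\delta)+1)\log^2(nK/\delta)}{n\delta}.$$

*Proof.* Assume that $d=d(\gamma,\delta)$ is finite, and condition on the covariates.

*Step 1: Certificates.* Take $b=K+1$, and forbid $(U,U')$ when the unions of its cells are $(\gamma,\delta)$-confusable. The affine dimension of $\mathcal Z$ is $K$. By Carathéodory's theorem, the unions of a safe pair are therefore not confusable.

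Suppose that $(F,F)$ carries a configuration on $T$. For $t\in T$, choose confusable palettes $B_t$ and $B_t'$ inside the unions of $U_t$ and $U'_t$. Given $z\in\prod_{t\in T}B_t$, choose cells $c_t\in U_t$ containing $z_t$. Some $h$ has $h(X_t)\in c_t$ for all $t\in T$, and then $\|h(X_t)-z_t\|\le\delta$. The same holds for the primed palettes, so $|T|\le d$.

Lemma 1 now applies with $M\le\lambda^{K+1}$. It gives
$$k\le CK^3d\log(nK/\delta),\qquad\beta\le CK^4(d+1)\log^2(nK/\delta).\tag{4}$$

*Step 2: The truth is plausible.* Fix a pattern $w^*$ of the true $h$. For $w=w^*$, the exponential of the left side of (2) has expectation at most 1, by independence and the definition of $\Lambda$. By Markov's inequality and a union bound, $w^*$ is plausible with probability at least $1-2|\mathcal J|e^{-\beta}=1-1/n$.

*Step 3: Plausible values are close.* Let $w,w'$ be plausible, and let certificate $j$ match $(w,w')$. Add (2) for $w$ with $\sigma=1$ to (2) for $w'$ with $\sigma=-1$. The observed scores cancel, and (1) gives
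$$\delta\sum_{t\notin E}(s_{w'_t}-s_{w_t}-\gamma)\le2\beta.$$
Hence $\bar s(w')-\bar s(w)\le\gamma+2\beta/(n\delta)+k/n$. When $w^*$ is plausible, $\hat\psi$ is within half this amount of $\bar s(w^*)$.

*Step 4: Passing to the population.* The value $\bar s(w^*)$ is within $1/n$ of $\frac1n\sum_tf(X_t)$. The expected distance of this average from $\psi$ is at most $1/(2\sqrt n)$. The failure event of Step 2 adds at most $1/n$. Combining these bounds with (4) proves the theorem. ∎

## 5 Characterization of Estimability

We now show that a large twin dimension forces a large error, with the same leading term $\gamma/2$.

### 5.1 Lower Bound

We may restrict attention to estimators with values in $[0,1]$. Consider two priors on $(P,h)$, with expectations $\mathbb E_\pm$ and marginal data laws $\mathbb M_\pm$. Averaging $\psi-\hat\psi$ under one prior and $\hat\psi-\psi$ under the other gives
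$$2R_n\ge\mathbb E_+\psi-\mathbb E_-\psi-\operatorname{TV}(\mathbb M_+,\mathbb M_-).\tag{5}$$

**Theorem 2.** *If $d(\gamma,\delta)\ge1$, then for every $n\ge1$,*
$$R_n\ge\frac\gamma2-2\sqrt{n\delta}-\frac{n^2}{4\,d(\gamma,\delta)}.$$

*Proof.* The hypothesis implies $\gamma\le1$, so we may assume $n\delta\le1$. Take points and palettes witnessing any finite $d$ with $1\le d\le d(\gamma,\delta)$. Let $\nu_i^-$ and $\nu_i^+$ be distributions on $B_i$ and $B_i'$ whose means $(p_i,s_i)$ and $(p'_i,s'_i)$ witness confusability.

Let $P$ be the law of $x_I$, with $I$ uniform on $[d]$. Under the prior $\pm$, draw $z\sim\bigotimes_i\nu_i^\pm$ and use the corresponding $h_z$. Then $\mathbb E_+\psi-\mathbb E_-\psi\ge\gamma-2\delta$.

Reveal the sampled indices, which can only increase total variation. Replace the outcome law at index $i$ by the law of $z_i$. This changes each data law by at most $n\delta/2$ in total variation.

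The indices have the same distribution under both priors, and they contain a repetition with probability at most $n^2/(2d)$. Given distinct indices, the outcomes are independent, with laws $p_i$ under one prior and $p_i'$ under the other. These two product laws are within $\sqrt{n\delta}$ in total variation. By (5),
$$2R_n\ge\gamma-2\delta-n\delta-\sqrt{n\delta}-\frac{n^2}{2d}\ge\gamma-4\sqrt{n\delta}-\frac{n^2}{2d}.$$
Take the supremum over $d$. ∎

### 5.2 Main Theorem

To state the result with a single scale parameter, let
$$D(\gamma)=\sup\{k\in\{1,2,\dots\}:\ d(\gamma,1/k)\ge k^2\},\qquad\sup\emptyset=0.$$
Since $d(\gamma,\delta)$ is nondecreasing in $\delta$, we have $D(\gamma)=\infty$ exactly when $d(\gamma,\delta)=\infty$ for every $\delta$.

**Theorem 3.** *For every model,*
$$\lim_{n\to\infty}R_n=\frac{\gamma^*}2.$$
*Moreover, $D(\gamma)=\infty$ for $0<\gamma<\gamma^*$ and $D(\gamma)<\infty$ for $\gamma>\gamma^*$. In particular, the target is estimable if and only if $D(\gamma)<\infty$ for every $\gamma>0$.*

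*Proof.* If $0<\gamma<\gamma^*$, a free pair witnesses $d(\gamma,\delta)=\infty$ for every $\delta$. Letting $\delta\downarrow0$ in Theorem 2 gives $R_n\ge\gamma/2$ for every $n$.

Next suppose that $D(\gamma)=\infty$. We show that $\gamma\le\gamma^*$. Shrinking palettes preserves shattering. By Carathéodory's theorem, we may thus list each palette as a $(K+1)$-tuple, so that each pair of palettes is a point of the compact space $\mathcal Z^{2K+2}$.

For each $k$, cover this space by finitely many sets of diameter at most $1/k$. A sufficiently long witness for $d(\gamma,1/k)$ has $k$ coordinates whose pairs lie in one of these sets. Let $(B^{(k)},B'^{(k)})$ be one of those pairs. It is $(\gamma,1/k)$-confusable, and the corresponding $k$ points are $(2/k)$-shattered with each of the constant palettes $B^{(k)}$ and $B'^{(k)}$.

Along a subsequence, these tuples and the mixing weights that witness confusability converge. The limiting pair is free, and its two hulls contain points with the same law whose values differ by at least $\gamma$. Thus $\gamma\le\gamma^*$.

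For every $\gamma>\gamma^*$, some $d(\gamma,\delta)$ is therefore finite. Theorem 1 gives $\limsup_nR_n\le\gamma/2$. ∎

**Corollary 1.** *Let $\tau\in(0,1]$ and suppose that $D=D(\gamma)$ is finite. If $1\le n\le\tau^2D/16$, then $R_n\ge\gamma/2-\tau$. Conversely, $\tilde O(K^4(D+1)^3/\tau+\tau^{-2})$ samples suffice for $R_n\le\gamma/2+\tau$.*

*Proof.* Apply Theorem 2 with $\delta=1/D$. Apply Theorem 1 with $\delta=1/(D+1)$, for which $d(\gamma,\delta)+1\le(D+1)^2$. ∎

### 5.3 Comparisons

At fixed $K$ and accuracy, Theorem 1 needs about $d/\delta$ samples, while Theorem 2 rules out fewer than about $\min\{\sqrt d,1/\delta\}$. In PAC learning, by contrast, the sample complexity is linear in the dimension. The difference is not an artifact of the proofs, since both of our bounds are attained. In both examples below, $K=2$ and $h_0\equiv(\mathrm{Ber}(1/2),0)$.

For the lower bound, let $\mathcal X=[N]$. Let $\mathcal H$ contain $h_0$ and every deterministic labeling, the latter with $f\equiv1$. Then $d(1,\delta)\ge N$ for every $\delta$. Output 0 if some repeated covariate has two different outcomes, and 1 otherwise. Under any $P$, a block of $O(\sqrt N)$ samples contains a repetition with probability at least $1/2$. Hence $O(\sqrt N)$ samples achieve any fixed accuracy.

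For the upper bound, let $\mathcal X=\{-1,1\}^N$ with $N\ge2$, and let $a\in(0,1]$. Let $\mathcal H$ contain $h_0$ and $h_j(x)=(\mathrm{Ber}(\frac{1+ax_j}2),1)$ for $j\in[N]$. Under uniform $P$, the $\chi^2$ divergence from the uniform mixture of the $h_j$ to $h_0$ is $((1+a^2)^n-1)/N$. By (5), $R_n\ge1/4$ whenever $n\le a^{-2}\log N$.

Now take $\gamma=1/4$ and $\delta=a^2/200$. Suppose that both palettes at some coordinate of a witness have diameter at most $2\delta$. Their hulls lie within $3\delta$ of values of two hypotheses, which must be $h_0$ and some $h_j$. The laws of these two values are then at Hellinger distance at most $(1+2\sqrt3)\sqrt\delta<a/2$. This is impossible, since their total variation distance is $a/2$.

So on one of the two sides, at least half of the palettes have diameter above $2\delta$, which requires $2^{d/2}$ distinct hypotheses. Thus $d(\gamma,\delta)\le2\log_2(N+1)$, and $\Omega((d+1)/\delta)$ samples are necessary for risk below $1/4$.

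## 6 Multiple Robustness in Sequential Models

We now specialize to observations that unfold in stages, with a separate class for each conditional probability.

### 6.1 Multi-Affine Targets

Let $O$ be a leaf of a finite binary tree. From an internal node $v$, the process moves to child $v1$ with probability $\theta_v(X)$ and to child $v0$ otherwise. Each nuisance function $\theta_v$ ranges independently over a nonempty class $\mathcal N_v$ of maps from $\mathcal X$ to $[\eta,1-\eta]$, where $0<\eta<1/2$.

Write $q(\theta)$ for the law of the leaf. Let $f(x)=\phi(\theta(x))$, where $\phi$ takes values in $[0,1]$ and is *multi-affine*, that is, affine in each coordinate separately. The g-formula, the mediation formula and the front-door formula for binary variables have this form. The map $q$ is multi-affine as well.

**Definition 5.** A box $\prod_v[\alpha_v,\beta_v]$ is *jointly shattered* if, for all $d$ and $\epsilon>0$, there are $d$ points on which, for every $v$, the class $\mathcal N_v$ approximates every vector in $\{\alpha_v,\beta_v\}^d$ to within $\epsilon$. We allow $\alpha_v=\beta_v$.

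**Theorem 4.** *The target is estimable if and only if every jointly shattered box admits a score $\Gamma\in\mathbb R^K$ with $\langle q(\theta),\Gamma\rangle=\phi(\theta)$ for all $\theta$ in the box.*

*Proof.* The map $\zeta=(q,\phi)$ is continuous and injective on a compact set, so it is a homeomorphism onto its image.

*Step 1: Necessity.* Suppose that a jointly shattered box admits no score. An identity between multi-affine functions extends from the vertices of a box to the whole box, so its vertex set $B$ admits no score either. By linear algebra, there are weights $\omega$ on $B$ with
$$\sum_\theta\omega(\theta)q(\theta)=0,\qquad\sum_\theta\omega(\theta)\phi(\theta)>0.$$
Summing the coordinates of the first identity gives $\sum_\theta\omega(\theta)=0$. The normalized positive and negative parts of $\omega$ are therefore mixtures with the same law and different values. Since the nuisance functions vary independently, $(\zeta(B),\zeta(B))$ is free. Hence $\gamma^*>0$.

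*Step 2: Sufficiency.* The image of $\zeta$ is closed, so every free pair has the form $(\zeta(B),\zeta(B'))$. The bounding box of $B$ is jointly shattered, because each of its endpoints is a coordinate of a member of $B$. Let $\Gamma$ be its score.

Take a distribution $\nu$ on $B$, and put $p=\sum_\theta\nu(\theta)q(\theta)$. If $r_v(\theta)>0$ is the probability of reaching $v$, then $p=q(\bar\theta)$ with
$$\bar\theta_v=\frac{\sum_\theta\nu(\theta)r_v(\theta)\theta_v}{\sum_\theta\nu(\theta)r_v(\theta)}.$$
The point $\bar\theta$ lies in the bounding box. Therefore
$$\sum_\theta\nu(\theta)\phi(\theta)=\langle p,\Gamma\rangle=\phi(\bar\theta)=\phi(q^{-1}(p)).$$
The same holds for $B'$. Equal laws thus force equal values, and $\gamma^*=0$. Theorem 3 completes both directions. ∎

### 6.2 Values of Treatment Regimes

Divide the internal nodes into *treatment* nodes and *response* nodes, and give each leaf a reward in $[0,1]$. Consider the regime that takes child 1 at every treatment node. Its continuation value $Q_v(\theta)$ is the reward at a leaf, $Q_{v1}$ at a treatment node, and $\theta_vQ_{v1}+(1-\theta_v)Q_{v0}$ at a response node. The target is given by $\phi=Q_{\mathrm{root}}$.

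**Corollary 2.** *The value of the regime is estimable if and only if the following holds on every jointly shattered box. At each treatment node $v$ reachable under the regime, either the propensity $\theta_v$ or the continuation value $Q_v$ is constant on the box.*

*Proof.* Fix a box. Call $v$ *solvable* if some score on the leaves below $v$ has conditional mean $Q_v$ throughout the box. Write $G_u$ for the conditional mean of a score given that node $u$ is reached. It depends only on the parameters in the subtree of $u$. Leaves are solvable.

At a response node, solvability means
$$\theta_v(G_{v1}-Q_{v1})+(1-\theta_v)(G_{v0}-Q_{v0})=0.$$
The two brackets depend on disjoint parameters, so both are constant. Subtracting these constants from the score shows that both children are solvable. The converse is immediate.

At a treatment node, solvability means $\theta_vG_{v1}+(1-\theta_v)G_{v0}=Q_{v1}$. This forces $G_{v0}$ to equal a constant $c$, and then
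$$\theta_v(G_{v1}-c)=Q_{v1}-c.$$
An affine change of the score shows that $v1$ is solvable. If $\theta_v$ is not constant, the identity also forces $Q_v=Q_{v1}\equiv c$.

Conversely, suppose that $v1$ is solvable. If $Q_v$ is constant, use a constant score. If $\theta_v$ is constant, divide the score below $v1$ by $\theta_v$ and use zero below $v0$.

By induction, the root is solvable exactly under the stated condition. Apply Theorem 4. ∎

**Remark 3.** Sequential double robustness asks that one of the two functions at each stage be estimated consistently. Corollary 2 lets the choice depend on the box, and in that form the condition is also necessary.

The difference can be substantial. Let $\mathcal X=\mathbb Q^2$. Let each propensity class consist of all functions that are nondecreasing in both covariates. Let each response class consist of all functions that are nondecreasing in the first covariate and nonincreasing in the second. Each class shatters an infinite antichain of its order, so no nuisance function is learnable. However, any two points in the plane are comparable in one of the two orders. On every jointly shattered box, either all propensities or all response probabilities are therefore constant. The value of the regime is estimable for every horizon.

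## 7 Application to Optimal Values

Consider a finite set of actions, where action $a$ has utility $u_a(o)\in[0,1]$ at outcome $o$. Put $\phi(p)=\max_a\langle u_a,p\rangle$, and let $\mathcal H=\{(q,\phi\circ q):q\in\mathcal Q\}$. Then $\psi$ is the value of the best policy. Bayes accuracy is one example. Up to scaling, the optimal value in a uniformly randomized trial with binary outcomes is another.

Let $L_n$ be the minimax expected regret of learning a policy from $n$ samples. The learned policy may be randomized and is otherwise unrestricted. Evaluating it on held-out data gives
$$R_{2n}\le L_n+\frac1{2\sqrt n}.$$

Under assumptions on the covariate law, the optimal value can be estimated with polynomially fewer samples than learning requires (Kong and Valiant 2018, Kong et al. 2020). We show that no convex model permits this saving when the covariate law is arbitrary. The main ingredient is a nearly linear lower bound for the case in which the two mixtures share a palette.

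**Lemma 3.** *Let $n\ge2$ and $\gamma>0$. Suppose that a model $n^{-2}$-shatters $d\ge1$ points with palettes $B_i$, and that each $\operatorname{conv}B_i$ contains points $(p_i,s_i)$ and $(p_i,s'_i)$ with $s'_i-s_i\ge\gamma$. Then, for a universal constant $C_1$,*
$$R_n\ge\frac\gamma2-C_1\Big(\frac1{\sqrt n}+\frac{n\log^2n}d\Big).$$

**Theorem 5.** *If $\mathcal Q$ is convex, then for all $m\ge n\ge2$,*
$$L_m\le2R_n+\frac C{\sqrt n}+C\Big(\frac{K^4n\log^4(mK)}m\Big)^{1/3}.$$

The proofs are in Appendices B and C. Lemma 3 randomizes the covariate probabilities so that repeated covariates carry almost no information. For Theorem 5, convexity turns any shattered set on which no action is nearly optimal into an instance of Lemma 3. A small estimation risk therefore bounds the size of such sets, and Lemma 1 reduces learning to prediction with few experts.

**Remark 4.** Convexity cannot be dropped. For the class of all deterministic labelings of a countably infinite domain, the Bayes accuracy is always 1, but no good classifier can be learned.

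## 8 Conclusion and Future Work

For models with finitely many outcomes, the twin dimension decides whether a population average can be estimated without assumptions on the covariates. It also gives the exact limiting risk and the sample complexity up to a polynomial.

Three directions remain open. Section 5.3 shows that exact rates for individual classes require a finer parameter. Our estimator enumerates patterns and is not computationally efficient. Finally, our arguments use both the finite outcome space and the unrestricted covariate law, so they do not cover continuous intermediate covariates or smooth covariate densities.

## Appendix: Auxiliary Results and Deferred Proofs

### A Auxiliary Results

We use the following standard facts.

1. *Carathéodory's theorem.* In a $K$-dimensional affine space, each point in the convex hull of a set is a convex combination of at most $K+1$ of its points.
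2. *Minimax theorem* (Sion 1958). Let $\Psi$ be continuous on a product of two convex sets, one of them compact. If $\Psi$ is convex in its first argument and concave in its second, then $\inf\sup\Psi=\sup\inf\Psi$.
3. *Distances.* We have $\operatorname{TV}\le\operatorname{Hel}$, $\operatorname{Hel}^2(p,p')\le\|p-p'\|$ and $\operatorname{TV}\le\frac12\sqrt{\chi^2}$. Both $\operatorname{TV}$ and $\operatorname{Hel}^2$ are subadditive over products.
4. *Markov's polynomial inequality.* A polynomial $A$ of degree at most $r$ satisfies $\max_{[0,1]}|A'|\le2r^2\max_{[0,1]}|A|$.
5. *Exponential weights* (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). With $N$ experts and payoffs in $[0,1]$, the suitably tuned exponentially weighted mixture has regret at most $\sqrt{(m/2)\log N}$ on every sequence of $m$ rounds.

### B Proof of Lemma 3

Put $\delta=n^{-2}$, $r=\lceil2\log_2n\rceil$ and $a=2n/d$. We may assume $4r^2a\le1$, since otherwise the claim is trivial for large $C_1$.

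*Step 1: Matching moments.* By Markov's polynomial inequality, every polynomial $A$ of degree at most $r$ satisfies
$$\max_{[0,1]}|A|\le\max_{[a,1]}|A|+2r^2a\max_{[0,1]}|A|.$$
Hence $|A(0)|\le(1-2r^2a)^{-1}\max_{[a,1]}|A|$. The Hahn–Banach and Riesz theorems give a signed measure $\omega$ on $[a,1]$ with $\int A\,d\omega=A(0)$ for all such $A$. Its total variation norm $W$ satisfies $1\le W\le(1-2r^2a)^{-1}$.

Define a random pair $(\ell,\sigma)\in[0,1]\times\{-1,1\}$ as follows. On $[a,1]\times\{\pm1\}$, its law is $\frac a{W\ell}\,\omega^\pm(d\ell)$, where $\omega^\pm$ are the positive and negative parts of $\omega$. This has total mass at most 1. Put the remaining mass at $(0,1)$. Then
$$\mathbb E\ell=a,\qquad\mathbb E[\sigma\ell]=a/W,\qquad\mathbb E[\sigma\ell^k]=0\quad(2\le k\le r+1),\tag{6}$$
and $\mathbb E\ell^k\le a$ for all $k\ge1$.

*Step 2: Two priors.* Let $\nu_i^-$ and $\nu_i^+$ be distributions on $B_i$ with means $(p_i,s_i)$ and $(p_i,s_i')$. Under the prior $\pm$, draw independent copies $(\ell_i,\sigma_i)$, and then independently $z_i\sim\nu_i^{\pm\sigma_i}$. Use the hypothesis $h_z$. With $S=\sum_i\ell_i$, let $P$ select $x_i$ with probability $\ell_i/S$; if $S=0$, let it select $x_1$. We have $\mathbb ES=2n$ and $\operatorname{Var}S\le2n$.

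Write $s(z_i)$ for the value of $z_i$. Then
$$\Big|\psi-\frac1{2n}\sum_i\ell_i\,s(z_i)\Big|\le\delta+\Big|1-\frac S{2n}\Big|,$$
and the right side has expectation at most $\delta+(2n)^{-1/2}$. By (6),
$$\mathbb E_+\psi-\mathbb E_-\psi\ge\frac\gamma W-2\delta-\frac2{\sqrt{2n}}\ge\gamma-2r^2a-\frac C{\sqrt n}.\tag{7}$$

*Step 3: Poisson sampling.* Reveal the indices, and replace the outcome law at index $i$ by the law of $z_i$. This costs at most $n\delta$ in total variation for the two priors together.

Consider the experiment that gives $N_i\sim\mathrm{Poisson}(\ell_i)$ outcomes at each index $i$. Its total size $N$ has mean $2n$ and variance at most $4n$, so $\Pr(N<n)\le4/n$. Given the parameters and $N\ge n$, the first $n$ observations in a random order are an iid sample. Under either prior, the Poisson data at different indices are independent. Writing $\mathbb M_{\pm,i}$ for their laws, we obtain
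$$\operatorname{TV}(\mathbb M_+,\mathbb M_-)\le n\delta+\frac8n+\sum_i\operatorname{TV}(\mathbb M_{+,i},\mathbb M_{-,i}).$$

*Step 4: Total variation.* Let $\mu^\pm_{ik}=\int p^{\otimes k}\,d\nu_i^\pm$. On the event $N_i=k$, the difference $\mathbb M_{+,i}-\mathbb M_{-,i}$ equals
$$\mathbb E\Big[\sigma e^{-\ell}\frac{\ell^k}{k!}\Big]\,(\mu^+_{ik}-\mu^-_{ik}).$$
This vanishes for $k\le1$, because both mixtures have law $p_i$. For $k\ge2$, expand $e^{-\ell}$ and use (6). This gives
$$\operatorname{TV}(\mathbb M_{+,i},\mathbb M_{-,i})\le a\sum_{j+k>r+1}\frac1{j!\,k!}=a\sum_{v>r+1}\frac{2^v}{v!}\le a\,e^42^{-r}.$$
The sum over $i$ is at most $2e^4/n$. Thus $\operatorname{TV}(\mathbb M_+,\mathbb M_-)\le C/n$. Since $r^2a\le Cn\log^2n/d$, the lemma follows from (5) and (7). ∎

### C Proof of Theorem 5

Put $\tau=(K^4n\log^4(mK)/m)^{1/3}$. We may assume $\tau\le1$. Set
$$d=\lceil n\log^2n/\tau\rceil,\qquad\gamma=2R_n+3C_1(n^{-1/2}+\tau).$$
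Form the cells and the pattern set $F$ of Section 3 on $m$ covariates, with $\delta=n^{-2}/2$.

*Step 1: Bounding the configurations.* Call a set $U$ of at most $K+1$ cells *wide* if some finitely supported distribution $\nu$ on $\bigcup_{c\in U}c^\circ$, with mean $\bar p$, satisfies
$$\int\phi\,d\nu-\phi(\bar p)\ge\gamma.$$
Forbid all pairs $(U,\{c'\})$ with $U$ wide and $c'$ any cell.

Suppose that $(F,F)$ carries a configuration on a set $T$ of size $d$, with witnesses $\nu_t$ of means $\bar p_t$. Then $\mathcal Q$ approximates each element of $\prod_{t\in T}\operatorname{supp}\nu_t$ to within $\delta$ in every coordinate. Since $\mathcal Q$ is convex, the same holds on the convex hull of this product, which is the product of the convex hulls.

The function $\phi$ is 1-Lipschitz. Hence $\mathcal H$ $n^{-2}$-shatters these $d$ points with the palettes
$$\{(p,\phi(p)):\ p\in\operatorname{supp}\nu_t\cup\{\bar p_t\}\}.$$
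The hull of each palette contains $(\bar p_t,\phi(\bar p_t))$ and $(\bar p_t,\int\phi\,d\nu_t)$. Lemma 3 gives $R_n\ge\gamma/2-C_1(n^{-1/2}+\tau)>R_n$, a contradiction.

Lemma 1 therefore applies. It gives a family $\mathcal J$ for which both $\log|\mathcal J|$ and the sizes of the exceptional sets are at most
$$\kappa=CK^4d\log^2(mK).$$

*Step 2: Experts.* Let $(V_t,V_t')$ be a safe pair of a certificate. Since $V'_t$ is nonempty, $V_t$ has no wide subset. Let $\Omega_t$ be the convex hull of $\{(p,\phi(p)):p\in c^\circ,\ c\in V_t\}$. By Carathéodory's theorem, $s-\phi(p)<\gamma$ for all $(p,s)\in\Omega_t$.

For a randomized action $\xi$, write $u_\xi$ for its expected utility vector. The minimax theorem gives
$$\min_\xi\max_{(p,s)\in\Omega_t}\big[s-\langle u_\xi,p\rangle\big]=\max_{(p,s)\in\Omega_t}\big[s-\phi(p)\big]\le\gamma.$$
Each certificate thus defines an expert, which plays a minimizing $\xi$ at each $t\notin E$ and a fixed action on $E$. The experts depend only on the covariates. If $w^*$ is a pattern of the true hypothesis, the expert whose certificate matches $(w^*,w^*)$ has total conditional expected regret at most $\gamma m+\kappa$ against the optimal actions.

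*Step 3: The learner.* Run exponential weights over these experts, revealing the outcomes in order. The action at round $t$ depends on all the covariates and on $O_1,\dots,O_{t-1}$, so it is conditionally independent of $O_t$. Its expected regret, averaged over rounds, is at most $\gamma+\kappa/m+\sqrt{\kappa/(2m)}$.

To define a policy, draw $t$ uniformly from $[m]$. At a new covariate $x$, replace $X_t$ by $x$, rebuild the experts, and play the action of round $t$. A fresh covariate has the same law as $X_t$, and this action does not use $O_t$. The expected regret of the policy therefore equals the average above.

By the choice of $d$ and $\tau$, we have $\kappa/m\le C\tau^2$. Hence $L_m\le\gamma+C\tau$, which is the claim. ∎
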